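\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cell}{\mathcal{C}}

\title{Sharp rates for empirical risk minimization over functions with bounded
variation norm with respect to a subanalytic dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The highly adaptive lasso minimizes the empirical risk over $\ell_1$ combinations of shifted orthant indicators. Up to logarithmic factors, it converges at rate $n^{-1/3}$ in every dimension $d$. We determine the rate when the orthant is replaced by an arbitrary globally subanalytic family of functions with a free location parameter. This covers trees, splines, rational functions, indicators of semialgebraic sets, and ReLU networks of any fixed architecture under semialgebraic constraints on the weights.

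We show that every such dictionary has an effective dimension $\kappa$, which is a \emph{rational} number in $[0,d]$. If $\kappa>0$ then, up to logarithmic factors, the unit ball of the variation norm has metric entropy $\epsilon^{-2\kappa/(\kappa+1)}$, the empirical risk minimizer converges at rate $n^{-(\kappa+1)/(4\kappa+2)}$, and this rate is minimax. Every rational number in $[0,d]$ occurs.

For tree and ReLU dictionaries we give $\kappa$ in closed form. The formula shows, for instance, that weight sharing in max-pooling units improves the rate by a power of $n$.
\end{abstract}

\section{Introduction}

\paragraph{Empirical risk minimization setting.}
The data are $n$ independent copies $O_i=(X_i,Y_i)$ of a random vector with law $P_0$, and $P_n$ is their empirical measure. The covariate $X$ has a bounded density on $[0,1]^d$. The target is a function $\theta_0$ on $[0,1]^d$ that minimizes a risk $\theta\mapsto P_0L(\theta)$.

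\paragraph{Statistical model, sieve, and estimator.}
A \emph{dictionary} is a family $(g_t)_{t\in T}$ of real functions on $\R^d$, called atoms, with $|g_t|\le1$ on $[0,1]^d$. Its variation norm is
\[
\|f\|_v=\inf\Big\{|\mu|(T):\ f(x)=\int g_t(x)\,\mu(dt)\text{ for all }x\in[0,1]^d\Big\},
\]
where $\mu$ ranges over signed measures. We write $\F_M=\{f:\|f\|_v\le M\}$. The estimator $\hat\theta_n$ minimizes $P_nL(\theta)$ over a set $\Theta_n\subseteq\F_{a_n}$. For $g_t(x)=1\{x\ge t\}$, $t\in\R^d$, the norm is the sectional variation norm and $\hat\theta_n$ is the highly adaptive lasso \cite{vdL,BvdL}. The following assumption is in force throughout.

\begin{assumption}[Dictionary]\label{a:dict}
\emph{(i)} The set $T$ and the map $(t,x)\mapsto g_t(x)$ are globally subanalytic.
\emph{(ii)} There is a constant $C_0$ such that $\|g_t(\cdot+z)\|_v\le C_0(1+|z|)^{C_0}$ for all $t\in T$ and $z\in\R^d$.
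\end{assumption}

A set or function is globally subanalytic (\emph{subanalytic} from now on) if it is defined by a first-order formula in polynomials and restrictions of analytic functions to compact cubes. All semialgebraic functions qualify. We do not require $T$ to be compact, or the atoms to be continuous or non-degenerate.

Part (ii) holds when the location of an atom is a free parameter. Any subanalytic family of uniformly polynomial growth can be enlarged to satisfy it, by adding suitably scaled translates.

\paragraph{Rate of convergence results.}
Our main result, theorem \ref{t:main}, is that the entropy of $\F_1$ always follows a power law, whose exponent is determined by a rational number $\kappa\in[0,d]$. When $\kappa>0$, it follows that $\hat\theta_n$ converges at rate $a_nn^{-\gamma}$ up to logarithmic factors, where
\[
\gamma=\frac{\kappa+1}{4\kappa+2},
\]
and that no estimator has a larger exponent. When $\kappa=0$, the rate is $a_nn^{-1/2+o(1)}$. Thus $\kappa$ takes over the role of the dimension. The highly adaptive lasso has $\kappa=1$ for every $d$.

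\paragraph{Tractable formula for the exponent.}
In general $\kappa$ is given by a variational formula. For piecewise constant atoms ($\sigma=0$) and continuous piecewise affine atoms ($\sigma=1$), theorem \ref{t:folds} gives
\[
\kappa=\max_{1\le j\le d}\frac{K_j}{j+2\sigma}.
\]
Here $K_j$ is the dimension of the cone swept out by the normal spaces of the singularities of codimension $j$ of the atoms.

\paragraph{Related work and contributions.}
Bibaut and van der Laan \cite{BvdL} obtained the rate $a_nn^{-1/3}(\log n)^{2(d-1)/3}$ for orthants under general losses, and \cite{FGS} treats least squares on a lattice. The entropy of this class is tied to the small ball problem for the Brownian sheet \cite{BGL}, which was recently solved \cite{BNU,Wen}. The exponent is also known for products of hinge functions \cite{KFG}, axis-parallel trees \cite{KG}, and shallow ridge networks \cite{Mak,SX,PN}. Each of these results uses the particular form of its atoms.

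For general dictionaries, there are upper bounds in terms of the covering numbers of the dictionary \cite{Dud,BP,vdVW}, or of the dimension and smoothness of a parametrization \cite{SX}. They can be far from sharp. For orthants they give the entropy exponent $2d/(d+1)$ instead of $1$. To our knowledge, it was not previously known that a general dictionary satisfying assumption \ref{a:dict} has an exponent at all.

The rationality of $\kappa$ is a nonparametric counterpart of the rationality of learning coefficients in singular parametric models \cite{Wat}. The proof rests on the preparation and integration theorems for subanalytic functions \cite{Par,LR,CM}. We do not identify the powers of $\log n$, so for the special dictionaries above the cited results are more precise.

\section{Representation and entropy of the functions with bounded variation norm}

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the dictionary and on $d$. We write $a(\delta)\approx b(\delta)$ if the ratio lies between $(\log(1/\delta))^{-C}$ and $(\log(1/\delta))^{C}$ for small $\delta$. A \emph{unit cube} is a set $k+[0,1)^d$ with $k\in\mathbb Z^d$.

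Fix an integer $b\ge C_0+d+1$ and set
\[
\chi(x)=(1+|x|^2)^{-b},\qquad G_t(\xi)=\int\chi(x)g_t(x)e^{-2\pi i\xi\cdot x}\,dx .
\]
Let $V(\delta)$ be the least number of unit cubes whose union $\Omega$ satisfies $\int_{\Omega^c}|G_t|^2\le\delta$ for all $t$. This count of frequencies is essentially the dimension needed to represent all the atoms at once.

\begin{proposition}\label{p:rep}
Let $0<\delta<1/2$ and $\ell=\log(1/\delta)$. Distances are taken in $L_2([0,1]^d)$.
\begin{enumerate}
\item[(i)] There is a linear space of dimension $\lesssim V(\delta)\ell^d$ that contains, for each $t$, a function $h_t$ with $\|g_t-h_t\|_2^2\lesssim\delta$ and $\|h_t\|_\infty^2\lesssim V(\delta)$.
\item[(ii)] If all atoms are within $\sqrt\delta$ of a linear space of dimension $D$, then $V(C\delta)\lesssim D\ell^d$.
\end{enumerate}
\end{proposition}

The function $G_t$ oscillates, so we average it along rays. For an integer $r>d/2$, put
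\[
m_r(t,\xi)=\int_0^\infty\omega(\tau)|G_t(\tau\xi)|^2\,d\tau,\qquad \omega(\tau)=(1+\tau^2)\tau^{2r}e^{-\tau}.
\]

\begin{definition}[Test family]
A test family of type $(A,B)$, with $A\ge0$, is a subanalytic map $(\lambda,s,u)\mapsto(t_\lambda(s),\xi_\lambda(s,u))\in T\times\R^d$. It is defined for large $\lambda$ and for $(s,u)$ in a compact box with nonempty interior in $\R^l\times\R^d$, for some $l\ge0$. We require that $\xi_\lambda$ be $C^1$ and injective in $u$, and that, uniformly on the box,
\begin{enumerate}
\item[(a)] some fixed minor of the Jacobian matrix of $\xi_\lambda$ has absolute value $\gtrsim\lambda^A$ (the empty minor equals $1$);
\item[(b)] $m_r(t_\lambda,\xi_\lambda)\,|\det\partial_u\xi_\lambda|\asymp\lambda^{-B}(\log\lambda)^\beta$ for some integer $\beta\ge0$.
\end{enumerate}
We denote by $\kappa_r$ the least $k\ge0$ such that $A\le kB$ for every test family.
\end{definition}

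In words, each atom of a test family places energy about $\lambda^{-B}$ on a set of frequencies, and these sets together spread over at least about $\lambda^A$ unit cubes.

\begin{theorem}\label{t:main}
The limit $\kappa=\lim_{r\to\infty}\kappa_r$ exists and is a rational number in $[0,d]$. If $\kappa>0$, then for all large $r$ we have $\kappa=\kappa_r=A/B$ for some test family, and
\[
V(\delta)\approx\delta^{-\kappa},\qquad
\log N(\epsilon,\F_1,\|\cdot\|_2)\approx\epsilon^{-2\kappa/(\kappa+1)} .
\]
If $\kappa=0$, the two upper bounds hold with any positive number in place of $\kappa$.
\end{theorem}

\section{Rate of convergence under Lipschitz losses}

We work under the conditions of \cite{BvdL}, except that the loss need not be unimodal. Let $a_n\ge1$, and write $d_0^2(\theta,\theta_0)=P_0L(\theta)-P_0L(\theta_0)$.

\begin{assumption}[Sieve]\label{a:sieve}
For all large $n$, $\theta_0\in\Theta_n\subseteq\F_{a_n}$.
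\end{assumption}

\begin{assumption}[Loss]\label{a:loss}
$L(\theta)(x,y)=\tilde L(\theta(x),y)$, where $\tilde L(\cdot,y)$ is $a_n$-Lipschitz on the set of values taken by members of $\Theta_n$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$\|L(\theta)-L(\theta_0)\|_{P_0,2}\le a_nd_0(\theta,\theta_0)$ for all $\theta\in\Theta_n$.
\end{assumption}

\begin{theorem}\label{t:erm}
Let assumptions \ref{a:dict}--\ref{a:smooth} hold, with $\kappa>0$. Let $\hat\theta_n\in\Theta_n$ satisfy $P_nL(\hat\theta_n)\le P_nL(\theta_0)+a_n^2/n$ with probability tending to one, as an empirical risk minimizer does. Then
\[
d_0(\hat\theta_n,\theta_0)=O_P\big(a_nn^{-\gamma}(\log n)^C\big),\qquad\gamma=\frac{\kappa+1}{4\kappa+2}.
\]
The bound depends on $P_0$ only through the bound on the density of $X$. If $\kappa=0$, it holds for every $\gamma<1/2$.
\end{theorem}

In \cite[section 4]{BvdL}, assumptions \ref{a:loss} and \ref{a:smooth} are verified for bounded least squares and for logistic regression. Those arguments apply to every dictionary, since $\F_M$ is convex and its members are bounded by $M$.

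\section{Applications of theorems \ref{t:main} and \ref{t:erm}}

\subsection{Piecewise constant and piecewise affine atoms}

Suppose that each atom comes with an arrangement of boundedly many hyperplanes, and that one of the following holds.
\begin{itemize}
\item Case $\sigma=0$: each $g_t$ is constant on the chambers of its arrangement. Set $p_t=g_t$.
\item Case $\sigma=1$: each $g_t$ is continuous, and affine on the chambers. Set $p_t=\nabla g_t$.
\end{itemize}
Suppose also that $|p_t|\le C$ on $\R^d$ for all $t$.

A \emph{flag} is a chain of affine subspaces $\R^d=E_0\supset E_1\supset\dots\supset E_j$, where $E_i$ has codimension $i$, together with unit normals $\nu_i$ to $E_i$ inside $E_{i-1}$. The iterated jumps of $p_t$ along the flag are
\[
p^{(0)}=p_t,\qquad p^{(i)}(x)=\lim_{h\downarrow0}\big[p^{(i-1)}(x+h\nu_i)-p^{(i-1)}(x-h\nu_i)\big]\quad\text{for almost every }x\in E_i .
\]
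The flag is \emph{active} if $p^{(j)}$ is not almost everywhere zero. Let $K_j$ be the dimension of the union of the spaces $\operatorname{span}(\nu_1,\dots,\nu_j)$ over all active flags of length $j$ of all atoms. This union is subanalytic. If it is empty, set $K_j=0$.

\begin{theorem}\label{t:folds}
In this setting, $\kappa=\max_{1\le j\le d}K_j/(j+2\sigma)$.
\end{theorem}

The subspaces in an active flag are intersections of hyperplanes across which $p_t$ jumps. Hence $K_j\le jK_1$, and for $\sigma=0$ we get $\kappa=K_1$. Orthants have $K_1=1$, which recovers the exponent $1/3$.

\subsection{Ensembles of ReLU networks}

Fix a ReLU or max-pooling architecture with free biases, and let the weights range over any bounded semialgebraic set. Take as atoms the constant $1$ and the functions $c(h-h(0))$, where $h$ is such a network and $c$ is a normalizing constant. Assumption \ref{a:dict} holds, and theorem \ref{t:folds} applies with $\sigma=1$.

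For a fully connected architecture with weights in $[-1,1]$, we have $K_1=d$. Thus $\kappa=d/3$ and $\gamma=(d+3)/(4d+6)$ at every depth, as for single neurons \cite{SX,PN}.

Next, split $x$ into $k\ge2$ patches $x^{(1)},\dots,x^{(k)}\in\R^q$, so that $d=kq$, and consider
\[
h(x)=\max\big(0,\ w_1\cdot x^{(1)}-c_1,\ \dots,\ w_k\cdot x^{(k)}-c_k\big),\qquad|w_i|\le1,\ c_i\in\R .
\]
Active flags of length $j$ end in the subspaces on which $j+1$ of the $k+1$ arguments are equal.
\begin{itemize}
\item If the filters $w_i$ are unrelated, the normal spaces fill $\min(j+1,k)$ patches. So $K_j=q\min(j+1,k)$ and $\kappa=kq/(k+1)$.
\item If $w_1=\dots=w_k=w$, the normal vectors are $(\alpha_1w,\dots,\alpha_kw)$, with $\alpha$ in one of finitely many subspaces of dimension $j$. So $K_j=j+q-1$. This gives $\kappa=q/3$ for $q\ge3$, and $\kappa=(k+q-1)/(k+2)$ for $q\le3$.
\end{itemize}
For $q\ge3$, weight sharing therefore lowers $\kappa$ by the factor $3k/(k+1)$, and pooling over many patches has the same exponent as one neuron on one patch. For $q=1$ the vertices, rather than the facets, determine the rate, and $\gamma=(d+1)/(3d+2)$.

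\subsection{Every rational effective dimension occurs}

Let $a\ge0$ be rational, and take the atoms $c(1+|z|)^{-a}(w\cdot x-z)_+^a$ with $|w|=1$ and $z\in\R$. For $\eta\perp w$ and any $M$,
\[
|G_t(\lambda w+\eta)|\lesssim(1+|\lambda|)^{-1-a}(1+|\eta|)^{-M}.
\]
So the energy outside a ball of radius $R$ is $\lesssim R^{-1-2a}$. The reverse inequality holds for $z=0$, large $\lambda$ and small $\eta$. Hence the average of $|G_t(\xi)|^2$ over $w$ is $\gtrsim|\xi|^{-d-1-2a}$ for large $|\xi|$.

It follows that $V(\delta)\asymp\delta^{-d/(2a+1)}$, so $\kappa=d/(2a+1)$. These values exhaust $\Q\cap(0,d]$, and the constant dictionary has $\kappa=0$.

\section{Least-squares regression with sub-exponential errors}

Let $Y=\theta_0(X)+e$, where $E[e\mid X]=0$ and $E[\exp(|e|/\alpha)\mid X]\le2$ for some $\alpha>0$. The error may depend on $X$.

\begin{theorem}\label{t:ls}
Suppose that $\kappa>0$, and let $\gamma=(\kappa+1)/(4\kappa+2)$.
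\begin{enumerate}
\item[(i)] If $a_n\ge\max(1,\|\theta_0\|_v)$ for large $n$, the least-squares estimator over $\F_{a_n}$ satisfies
\[
\|\hat\theta_n-\theta_0\|_{P_0,2}=O_P\big(a_nn^{-\gamma}(\log n)^C\big).
\]
\item[(ii)] If $X$ is uniform and $e$ is an independent standard Gaussian, then for large $n$ every estimator $\tilde\theta_n$ satisfies
\[
\sup_{\theta_0\in\F_1}\Pr\big(\|\tilde\theta_n-\theta_0\|_2\ge n^{-\gamma}(\log n)^{-C}\big)\ge1/2 .
\]
\end{enumerate}
\end{theorem}

\appendix

\section{Proofs of proposition \ref{p:rep} and theorem \ref{t:main}}

\subsection{Overview and preliminary lemmas}

Unlike $G_t$, the ray average $m_r$ is a polynomial in subanalytic functions and their logarithms. In suitable charts, both the energy carried by a box and the number of frequencies it occupies are then governed by finitely many monomials. This turns the covering problem for $m_r$ into a linear program. A reverse H\"older inequality along rays carries the answer back to $G_t$.

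We use the following standard facts about subanalytic sets and maps \cite{vdD,vdDM,YC}.
\begin{itemize}
\item They are closed under first-order definitions, and admit analytic cell decompositions and subanalytic selections.
\item In a subanalytic family, the number of connected components is bounded. So is the $j$-dimensional measure of the members of dimension at most $j$ inside a fixed bounded set.
\item A subanalytic family has finite VC dimension.
\item A subanalytic function of $R$ that tends to $0$ at infinity is $O(R^{-c})$.
\end{itemize}
A function is \emph{constructible} if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. Such functions are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. Hence the members of a constructible family of univariate functions have boundedly many intervals of monotonicity.

We restate two published results.

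\begin{lemma}[Integration \cite{CM}]\label{l:int}
If $F(x,y)$ is constructible and integrable in $y$ for every $x$, then $\int F(x,y)\,dy$ is constructible.
\end{lemma}

\begin{lemma}[Preparation \cite{Par,LR}; see also \cite{CM}]\label{l:prep}
Let $f_j(x,x_k)$ be finitely many subanalytic functions on $(0,1)^k$. The cube has a finite partition into subanalytic graphs and bands in the variable $x_k$ such that, on each band,
\[
f_j=c_j(x)\,\eta^{q_j}\,U_j\big(\varphi_1(x)\eta^{p_1},\dots,\varphi_l(x)\eta^{p_l}\big),\qquad\eta=|x_k-\vartheta(x)|>0 .
\]
Here $\vartheta,c_j,\varphi_i$ are subanalytic, the exponents are rational, and the arguments of $U_j$ are bounded. Each $U_j$ is analytic and nonvanishing near the closure of the range of its arguments.
\end{lemma}

The next lemma consists of variants of Vitushkin's estimates; see \cite{YC}.

\begin{lemma}\label{l:cubes}
The following bounds hold uniformly in subanalytic families.
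\begin{enumerate}
\item[(a)] A set $S\subseteq\R^d$ meets $\lesssim1+\sum_I\operatorname{vol}(\pi_IS)$ unit cubes, where $\pi_I$ runs over the coordinate projections.
\item[(b)] Let $\phi$ be a $C^1$ map from a submanifold of a fixed bounded set to $\R^d$. If all minors of $D\phi$ in orthonormal frames are bounded by $M\ge1$, then the image meets $\lesssim M$ unit cubes.
\item[(c)] Let $\phi$ be a $C^1$ map from a fixed box to $\R^d$. If one fixed minor of $D\phi$ has absolute value at least $M$, then the preimage of $N$ unit cubes has measure $\lesssim N/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Shift the lattice uniformly at random. In each closed cube that meets $S$, take a face of least dimension that meets $S$. Its relative interior contains a component of the intersection of $S$ with the affine span of the face. Each such span carries boundedly many components. The expected number of spans that fix the coordinates in $I$ and meet $S$ is $\operatorname{vol}(\pi_IS)$.

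(b) Select one preimage of each point in the range of $\pi_I\circ\phi$. The selected set has dimension at most $|I|$, and so has bounded $|I|$-dimensional measure. Apply the area formula and (a).

(c) Let the minor have rows $I$, and freeze the variables that do not index its columns. Then $\pi_I\circ\phi$ has discrete fibers, hence fibers of bounded size. The projection of $N$ cubes has volume at most $N$. Apply the area formula and Fubini's theorem.
\end{proof}

From now on $r$ is fixed and $m=m_r$.

\begin{lemma}\label{l:ray}
The function $m$ is constructible, and $\{\chi g_t\}$ is precompact in $L_2(\R^d)$. For all $t$, $\xi$, $R\ge0$ and $\tau>0$,
\begin{gather}
\int_{|\xi|>R}\big(|G_t(\xi)|^2+m(t,\xi)\big)\,d\xi\lesssim(1+R)^{-1},\label{e:tail}\\
\omega(\tau)|G_t(\tau\xi)|^2\lesssim(1+\tau^{-2})\,m(t,\xi).\label{e:rh}
\end{gather}
\end{lemma}

\begin{proof}
By assumption \ref{a:dict}, $|\chi g_t|\lesssim(1+|x|)^{-d-1}$. On a line, $\chi g_t$ has boundedly many intervals of monotonicity, so its variation is at most $C$ times its supremum. A translation by $h$ therefore changes $\chi g_t$ by $O(|h|)$ in $L_1$ norm, and hence in squared $L_2$ norm. This gives precompactness, and \eqref{e:tail} for $G_t$. The bound for $m$ follows by a change of variables, since $2r>d$.

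Let $\psi$ be the $r$-th derivative of $z\mapsto1/(1+(4\pi z)^2)$, so that $|\hat\psi(\tau)|=c|\tau|^re^{-|\tau|/2}$. Consider the ridgelet transform \cite{Can}
\[
f(z)=\int\chi(x)g_t(x)\,\psi(z-\xi\cdot x)\,dx,\qquad \hat f(\tau)=\hat\psi(\tau)G_t(\tau\xi).
\]
(A related reduction to one variable is used in \cite{CCMRS}.) By Plancherel's theorem, $m=c_1\|f\|_2^2+c_2\|f'\|_2^2$ with $c_1,c_2>0$. By lemma \ref{l:int}, $f$, $f'$ and $m$ are constructible in all their variables. So $f$ has boundedly many intervals of monotonicity, and
\[
2\pi\tau|\hat f(\tau)|\le\|f'\|_1\lesssim\|f\|_\infty\lesssim\sqrt m .
\]
Squaring gives \eqref{e:rh}.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:rep}]
(i) By \eqref{e:tail}, $V(\delta)\lesssim\delta^{-d}$. Let $\Omega$ attain $V(\delta)$. On $[0,1]^d$, the function $\chi(x)^{-1}\int_\Omega G_t(\xi)e^{2\pi i\xi\cdot x}d\xi$ is within $C\sqrt\delta$ of $g_t$ in $L_2$, and is bounded by $CV(\delta)^{1/2}$. On each cube $k+[0,1)^d$ of $\Omega$, replace $e^{2\pi i(\xi-k)\cdot x}$ by its Taylor polynomial of degree $C\ell$. Taking real parts gives $h_t$.

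(ii) We average over translations, an idea that goes back to \cite{Ism}. Let $W$ be the span of the products of the given space with the polynomials of degree at most $C\ell$. The function $\chi(\cdot+z)$ is holomorphic and $O(\chi(z))$ on a fixed complex neighborhood of $[0,1]^d$. It is therefore uniformly within $\sqrt\delta\,\chi(z)$ of such a polynomial. By assumption \ref{a:dict}(ii),
\[
\operatorname{dist}\big((\chi g_t)(\cdot+z),W\big)\lesssim\sqrt\delta\,(1+|z|)^{-d-1}.
\]
Let $(e_i)$ be an orthonormal basis of $W$, extended by zero, and put $\varrho=\sum_i|\hat e_i|^2$. Squaring, integrating over $z$ and using Plancherel's theorem gives
\[
\int|G_t|^2(1-\varrho)\lesssim\delta .
\]
Now $\varrho(\xi)$ is the squared norm of the projection of $e^{2\pi i\xi\cdot x}$ on the complexification of $W$. So $\varrho$ is Lipschitz, takes values in $[0,1]$, and has integral $\dim W$. The set $\{\varrho\ge1/2\}$ thus meets $\lesssim\dim W\lesssim D\ell^d$ unit cubes, and we take their union as $\Omega$.
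\end{proof}

\subsection{Monomial charts}

A \emph{monomial cell} is a set $\cell=\{y:\log y\in P\}\subseteq(0,1)^l$, where $P$ is a nonempty open polyhedron with rational normal vectors. Its \emph{cone} is the recession cone $\Sigma$ of $P$. This cone has finitely many rational generators, and $P$ lies within bounded distance of it. We write $y\lambda^w=(y_i\lambda^{w_i})_i$.

An \emph{analytic factor} on $\cell$ is a function $U(y^{\alpha_1},\dots,y^{\alpha_k})$, where the $y^{\alpha_i}$ are bounded monomials with rational exponents and $U$ is analytic near the closure of their range. It is a \emph{unit} if it is bounded away from $0$. A function is \emph{prepared} if it is zero, or is a monomial with rational exponents times a unit. A bounded prepared function is an analytic factor.

Charts of the following kind are familiar from \cite{CPW,BN}. We derive the version that we need.

\begin{lemma}\label{l:charts}
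Consider finitely many subanalytic functions on $\R^k$. For each $j\le k$ there are finitely many subanalytic maps (charts) from monomial cells to $\R^j$, whose images partition $\R^j$, with two properties.
\begin{enumerate}
\item[(a)] Each chart of $\R^j$ extends a chart of $\R^{j-1}$. It uses either no new variable, or one new variable in which the $j$-th coordinate is strictly increasing or strictly decreasing.
\item[(b)] The given functions are prepared in each chart of $\R^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\R$ with $(0,1)$ by an increasing semialgebraic map, and use induction on $k$. Apply lemma \ref{l:prep}. After splitting the bases, $x_k-\vartheta$ has constant sign on each band, and the band reads $a(x)<\eta<a'(x)$ with $0\le a<a'$. Put $\rho=a/a'$.

Apply the induction hypothesis to all the functions $c_j,\varphi_i,a',\rho$ and to the restrictions of the $f_j$ to the graphs, each extended by zero, and to the indicators of the bases. This handles the graphs. On a band, write $\eta=a'(\rho+(1-\rho)v)$ with $0<v<1$. It suffices to make $\rho+(1-\rho)v$ prepared. Indeed, $\eta$ and the bounded arguments of $U_j$ are then prepared, and so is $f_j$.

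If $\rho=0$ there is nothing to do. Otherwise $\rho=y^\alpha U$ with $U$ a unit. Choose $c>0$ with $cy^\alpha<1$, and split the band into the parts $v<cy^\alpha$, $v=cy^\alpha$ and $v>cy^\alpha$. We have
\[
\rho+(1-\rho)v=y^\alpha\big[U+(1-\rho)v/y^\alpha\big]=v\big[1-\rho+\rho/v\big].
\]
The first bracket is a unit on the first two parts, and the second is a unit on the third.
\end{proof}

Let $\mathcal R$ be the algebra generated by the analytic factors, the monomials with rational exponents, and the functions $\log y_i$. It is closed under the derivations $y_i\partial/\partial y_i$.

\begin{lemma}\label{l:newton}
Consider finitely many nonzero functions in $\mathcal R$. The cell $\cell$ is a finite union of monomial cells $\cell'$ such that, for each $\cell'$ and each given function $F$, there is a finite nonempty set $\Gamma_F\subset\Q^l$ with two properties.
\begin{enumerate}
\item[(a)] $|F(y)|\lesssim(1+|\log y|)^C\max_{\alpha\in\Gamma_F}y^\alpha$ on $\cell'$.
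\item[(b)] Let $w$ be a rational vector in the cone of $\cell'$, and put $h=\max_{\alpha\in\Gamma_F}\alpha\cdot w$. For some integer $\beta\ge0$, the function $\lambda^{-h}(\log\lambda)^{-\beta}F(y\lambda^w)$ converges as $\lambda\to\infty$, locally uniformly on $\cell'$, to an analytic function that is not identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu(y)=(y^{\alpha_i})_i$ list all the bounded monomials that enter the analytic factors. Fix a point $\mu^0$ in the closure of the range of $\mu$. By compactness, it suffices to treat the monomial cell $\cell'=\{y\in\cell:|\mu(y)-\mu^0|_\infty<\eta\}$ for some small $\eta$.

Let $S=\{i:\mu_i^0=0\}$, and let $H$ be the span of the $\alpha_i$ with $i\notin S$. Write $\log y=z+z'$ with $z\in H$ and $z'\in H^\perp$. For $i\in S$, let $\bar\alpha_i$ be the projection of $\alpha_i$ on $H^\perp$. For small $\eta$, the component $z$ stays in a fixed bounded convex open subset $Z$ of $H$, and $y^{\bar\alpha_i}\le C\eta$. Taking $\mu(y)$ close enough to $\mu^0$ shows that some $w_0\in H^\perp$ has $\bar\alpha_i\cdot w_0<0$ for all $i\in S$.

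Expand the analytic factors in powers of the monomials indexed by $S$, and collect terms. With $Z$ small enough, this gives
\begin{equation}\label{e:series}
F=\sum_{\alpha\in\Delta}y^\alpha Q_\alpha(z,z'),\qquad
\Delta\subseteq\Delta_0+\sum_{i\in S}\mathbb N\bar\alpha_i\subset H^\perp ,
\end{equation}
with $\Delta_0$ finite and rational. Each $Q_\alpha$ is a polynomial in $z'$ of bounded degree, with coefficients analytic on $Z$, and we keep only those $Q_\alpha$ that are not identically zero. Pairing with $w_0$ shows that only Taylor terms of order $O(1+|\alpha|)$ contribute to $Q_\alpha$. Its coefficients are therefore at most $C^{1+|\alpha|}$.

By Dickson's lemma there is a finite $\Gamma_F\subseteq\Delta$ with $\Delta\subseteq\Gamma_F+\sum_i\mathbb N\bar\alpha_i$. For small $\eta$, comparison with a geometric series proves (a). It also shows that \eqref{e:series} converges absolutely, to an analytic function, on the connected domain $\mathcal D=\{z\in Z,\ y^{\bar\alpha_i}<2C\eta\text{ for }i\in S\}$.

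For (b), we have $w\in H^\perp$ and $\bar\alpha_i\cdot w\le0$. The numbers $\alpha\cdot w$, $\alpha\in\Delta$, have a common denominator, and their maximum is $h$. Hence
\[
F(y\lambda^w)=\lambda^h\big(R(y,\log\lambda)+O(\lambda^{-c})\big),
\]
where $R$ is polynomial in $\log\lambda$ and $R(y,0)$ is the sum of the terms of \eqref{e:series} with $\alpha\cdot w=h$. This sum is not identically zero. Indeed, we may perturb $w_0$ so that it separates the points of $\Delta$, and then a single term dominates along $y\lambda^{w_0}$, which stays in $\mathcal D$. By analyticity, the sum is not identically zero on $\cell'$ either. Take $\beta$ to be the degree of $R$.
\end{proof}

\subsection{Proof of theorem \ref{t:main}}

We start with an observation about a test family of type $(A,B)$. By \eqref{e:tail}, $B\ge0$. By lemma \ref{l:cubes}(c), a union $\Omega$ of at most $c\lambda^A$ unit cubes contains $\xi_\lambda(s,u)$ for at most half of the box. Averaging over $s$ gives
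\begin{equation}\label{e:miss}
\sup_t\int_{\Omega^c}m(t,\xi)\,d\xi\gtrsim\lambda^{-B}.
\end{equation}
Taking $\Omega$ to cover a ball of radius $c\lambda^{A/d}$ and using \eqref{e:tail}, we find that $A\le dB$.

\paragraph{Step 1: Constructing test families.}
Apply lemma \ref{l:charts} in the variables $(t,\xi)$, in this order, to the indicator of $T$, to the coordinates of $\xi$, and to the subanalytic functions in an expression of $m$. We obtain finitely many \emph{parameter charts} $t(s)$ covering $T$. Above each, discard the charts that add fewer than $d$ variables. For every $t$, they cover a null set of frequencies.

The remaining charts have the form $y=(s,u)\mapsto(t(s),\xi(s,u))$, with $u\in(0,1)^d$ and $\xi$ injective in $u$. Let $J=(y_k\,\partial\xi_i/\partial y_k)_{i,k}$, let $J_u$ be its block of $u$-derivatives, and put
\[
F(y)=m(t(s),\xi(y))\,|\det J_u(y)| .
\]
For fixed $s$, $F$ is the density of $m\,d\xi$ with respect to $d\log u$. By lemma \ref{l:charts}(a), $\det J_u$ does not change sign. So $F$ and all the minors of $J$ belong to $\mathcal R$.

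Ignore the charts with $F=0$, and subdivide the others by lemma \ref{l:newton}. On one of the resulting cells, let $\Gamma$ be the union of $\{0\}$ and the sets attached to the nonzero minors, and set
\[
A(w)=\max_{\alpha\in\Gamma}\alpha\cdot w,\qquad B(w)=-\max_{\alpha\in\Gamma_F}\alpha\cdot w .
\]
Each rational $w=(w_s,w_u)$ in the cone $\Sigma$ gives a test family of type $(A(w),B(w))$. To see this, compose the chart with $y\mapsto y\lambda^w$. Then restrict $y$ to a small box on which the limits in lemma \ref{l:newton}(b), for $F$ and for a minor attaining $A(w)$, do not vanish.

In particular $0\le A(w)\le dB(w)$. Moreover, $B(w)>0$ if $w_s=0$ and $w\ne0$. Otherwise a single atom would give mass at least $c$ to infinitely many disjoint sets of frequencies, contradicting \eqref{e:tail}.

\paragraph{Step 2: Defining the exponent.}
Choose nonzero rational generators $w_i$ of the cones of all the cells. Let $k^*$ be the least number $k\ge0$ such that $A(w_i)\le kB(w_i)$ for all of them. Then $k^*\in\Q\cap[0,d]$. If $k^*>0$, it equals $A/B$ for a test family.

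The function $A$ is subadditive and $B$ is superadditive. The generators have nonpositive coordinates, and each satisfies $B(w_i)+|(w_i)_s|_1>0$. Writing points of $\Sigma$ as nonnegative combinations of generators, and recalling that $\log y$ is within bounded distance of $\Sigma$, we get on each cell
\begin{equation}\label{e:lp}
A(\log y)\le k^*B(\log y)+C,\qquad|\log y|\le C\big(B(\log y)+|\log s|+C\big).
\end{equation}

\paragraph{Step 3: Removing extreme parameters.}
Put $\ell=\log(1/\delta)$. We claim that in each parameter chart, for every $s$ and small $\delta$, there is an $s'$ with
\begin{equation}\label{e:net}
|\log s'|\le C_1\ell,\qquad\|G_{t(s)}-G_{t(s')}\|_2^2\le\delta .
\end{equation}
Let $f=\chi\,(g_{t(s)}-g_{t(s')})$. Let $\rho(s,s')$ be the supremum of the $a\in[0,1]$ such that $|f|\ge a$ on some cube of side $a$. This function is subanalytic, and $\rho^{d+2}\le\|f\|_2^2$.

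Conversely, let $\rho<a\le1$. The set $\{|f|\ge a\}$ is covered by those cubes of the grid of mesh $a$ that meet its boundary. By lemma \ref{l:cubes}(a), it has volume $O(a)$ in each unit cube. As $|f|\lesssim(1+|x|)^{-d-1}$, it follows that $\|f\|_2^2\lesssim\rho$.

The subanalytic function $R\mapsto\sup_s\inf\{\rho(s,s'):\min_is'_i\ge1/R\}$ tends to $0$, by the precompactness in lemma \ref{l:ray}. It is therefore $O(R^{-c})$, which proves \eqref{e:net}.

\paragraph{Step 4: Upper bound on $V$.}
Consider only points with $|\log s|\le C_1\ell$. Call $y$ \emph{light} if $B(\log y)>\ell+C_2\log\ell$. By \eqref{e:lp}, the light points with $B(\log y)\in[i,i+1]$ have $|\log y|\lesssim i$. By lemma \ref{l:newton}(a), for fixed $s$ they contribute $\lesssim i^Ce^{-i}$ to $\int F\,d\log u$. If $C_2$ is large, all the light points together contribute $\lesssim\delta$.

The other points have $|\log y|\lesssim\ell$, so they are covered by $\ell^C$ boxes $\prod_i(y_i^0,2y_i^0)$. On the part of such a box that lies in the cell, \eqref{e:lp} bounds all the minors of $J$ by $\ell^C\delta^{-k^*}$. Apply lemma \ref{l:cubes}(b) in the variables $y_i/y_i^0$. The frequencies of all these points then lie in a union $\Omega$ of at most $\ell^C\delta^{-k^*}$ unit cubes.

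So $\int_{\Omega^c}m(t,\xi)\,d\xi\lesssim\delta$ for the parameters considered. This extends to all $t$ by \eqref{e:net}, because
\[
\int_{\Omega^c}m(t,\xi)\,d\xi\le2\int_{\Omega^c}m(t',\xi)\,d\xi+C\|G_t-G_{t'}\|_2^2 .
\]
Comparison with \eqref{e:miss} shows that every test family has $A\le k^*B$. Hence $\kappa_r=k^*$. Taking $\tau=1$ in \eqref{e:rh}, we also obtain
\begin{equation}\label{e:upper}
V(\delta)\lesssim\delta^{-\kappa_r}\big(\log(2+1/\delta)\big)^C\qquad\text{for all }\delta>0 .
\end{equation}

\paragraph{Step 5: Lower bound on $V$.}
Suppose that
\begin{equation}\label{e:cond}
\kappa_r\ge\frac{d+2}{2r-d}.
\end{equation}
Take a test family with $A=\kappa_rB>0$, and put $M_\lambda=\lambda^{-B}(\log\lambda)^\beta$. Define
\[
I(\tau)=\omega(\tau)\iint|G_{t_\lambda(s)}(\tau\xi_\lambda(s,u))|^2\,|\det\partial_u\xi_\lambda|\,du\,ds,
\qquad\text{so that}\quad\int_0^\infty I(\tau)\,d\tau\asymp M_\lambda .
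\]
For any $\delta$, let $\Omega$ attain $V(\delta)$. The set $\Omega/\tau$ meets $\lesssim(1+\tau^{-d})V(\delta)$ unit cubes. Where $\tau\xi_\lambda\in\Omega$, we use \eqref{e:rh} and lemma \ref{l:cubes}(c). Elsewhere we change variables. This gives
\begin{equation}\label{e:I}
I(\tau)\lesssim(1+\tau^{-d-2})\,V(\delta)\,\lambda^{-A}M_\lambda+\omega(\tau)\tau^{-d}\delta .
\end{equation}

For $\tau\le1$, take $\delta=(\log\lambda)^{C_3}(\lambda^A\tau^{d+2})^{-1/\kappa_r}$. If $C_3$ is large, \eqref{e:upper} gives $V(\delta)\le\lambda^A\tau^{d+2}$. Then \eqref{e:cond} and \eqref{e:I} give $I(\tau)\lesssim(\log\lambda)^{C_3}M_\lambda$. For $\tau\ge1$, Plancherel's theorem gives $I(\tau)\lesssim\omega(\tau)$.

Put $\Lambda=(\log\lambda)^{C_3+2}$. By these two bounds, the values of $\tau$ outside $[1/\Lambda,\Lambda]$ contribute $o(M_\lambda)$. Integrating \eqref{e:I} over $[1/\Lambda,\Lambda]$, with $\delta$ now independent of $\tau$, we get
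\[
M_\lambda\lesssim\Lambda^{d+3}\,V(\delta)\,\lambda^{-A}M_\lambda+\delta .
\]
For $\delta=c\lambda^{-B}$ with $c$ small, this reads $V(\delta)\gtrsim\lambda^A\Lambda^{-d-3}$. Hence $V(\delta)\approx\delta^{-\kappa_r}$.

If \eqref{e:cond} holds for one $r$, then \eqref{e:upper} forces $\kappa_{r'}\ge\kappa_r$ for every $r'>r$. So \eqref{e:cond} holds for $r'$, and $\kappa_{r'}=\kappa_r$. If \eqref{e:cond} fails for every $r$, then $\kappa_r\to0$. This proves all the claims about $\kappa$ and $V$.

\paragraph{Step 6: Bounding the entropy.}
The dictionary is a VC-subgraph class, so its covering numbers are at most $(2/\epsilon)^C$ in $L_2(Q)$, for every probability measure $Q$ on $[0,1]^d$ \cite[theorem 2.6.7]{vdVW}. Suppose that all atoms are within $\sqrt\delta$ of a subspace of $L_2(Q)$ of dimension at most $D$, where $D\ge1$. Then, for $\epsilon\le1$,
\begin{equation}\label{e:maurey}
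\log N(\epsilon,\F_1,L_2(Q))\lesssim(D+\delta/\epsilon^2)\log(2/\epsilon).
\end{equation}
Indeed, the projection of $\F_1$ on the subspace lies in a unit ball of dimension at most $D$. By Maurey's sampling argument, the orthogonal component of any $f\in\F_1$ is within $\epsilon/4$ of an average of $\lceil16\delta/\epsilon^2\rceil$ signed orthogonal components of atoms. We then move these atoms to an $\epsilon/4$-net of the dictionary. Proposition \ref{p:rep}(i) and \eqref{e:maurey}, with $\delta=\epsilon^{2/(\kappa+1)}$, give the upper bound.

For the lower bound, let $\kappa>0$ and $D=\lfloor\delta^{-\kappa}\ell^{-C}\rfloor$ with $C$ large. By proposition \ref{p:rep}(ii), we can choose $D$ atoms one after another, each farther than $\sqrt\delta$ from the span of the previous ones. Their symmetric convex hull has $D$-dimensional volume at least $2^D\delta^{D/2}/D!$. A ball of radius $\epsilon$ has volume at most $(C\epsilon/\sqrt D)^D$. Hence $\log N(c\sqrt{\delta/D},\F_1,\|\cdot\|_2)\ge D$, which is the lower bound. \qed

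\section{Proof of the rate theorem for Lipschitz losses (theorem \ref{t:erm})}

Probabilities and expectations are outer ones where needed. If $\kappa=0$, replace it by a small positive number.

\paragraph{Step 1: Approximation in the empirical norm.}
Let $\delta=n^{-1/(2\kappa+1)}$ and $D=\delta^{-\kappa}(\log n)^C$. Then $D/n$ and $\sqrt{\delta/n}$ are both at most $n^{-2\gamma}(\log n)^C$. Take a $\sqrt\delta$-net of the dictionary in $L_2(P_0)$ of size at most $n^C$. Put $\Delta_t=g_t-h_{t'}$, where $t'$ is a net point close to $t$ and $h_{t'}$ comes from proposition \ref{p:rep}(i).

We have $P_0\Delta_t^2\lesssim\delta$ and $\|\Delta_t\|_\infty^2\lesssim D$. The class $\{\Delta_t\}$ has uniform covering numbers at most $(n/\epsilon)^C$. Let $\hat\delta=\sup_tP_n\Delta_t^2$. Symmetrization, contraction and the maximal inequality for finite classes give
\[
E\hat\delta\lesssim\delta+\sqrt{E\hat\delta\,D\log n/n}+\sqrt D/n,
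\]
and so $E\hat\delta\lesssim\delta$. The bound \eqref{e:maurey} holds for $Q=P_n$ with $\hat\delta$ in place of $\delta$.

\paragraph{Step 2: Bounding the modulus of continuity.}
Let $f_\theta=(L(\theta)-L(\theta_0))/a_n^2$. By our assumptions, $|f_\theta|\le2$ and $P_0f_\theta^2\le P_0f_\theta$, and the class $\{f_\theta\}$ inherits the empirical entropy bound of $\F_1$.

Let $\phi(x)$ be the expected Rademacher complexity of $\{f_\theta:P_0f_\theta\le x\}$, and let $\hat s$ be the $L_2(P_n)$ radius of this class. Dudley's entropy integral, truncated at $1/n$, gives
\[
\phi(x)\lesssim E\hat s\,\sqrt{D\log n/n}+\sqrt{\delta/n}\,(\log n)^{3/2}+1/n .
\]
Symmetrization and contraction give $E\hat s^2\le x+C\phi(x)$. Therefore $\phi(x)\lesssim\sqrt{xx_n}$ for all $x\ge x_n$, where $x_n=n^{-2\gamma}(\log n)^C$.

\paragraph{Step 3: Peeling.}
Let $M\ge2$. If $P_nf_{\hat\theta_n}\le1/n$ and $2^jMx_n<P_0f_{\hat\theta_n}\le2^{j+1}Mx_n$, then $(P_0-P_n)f_{\hat\theta_n}\ge2^{j-1}Mx_n$. By symmetrization and Markov's inequality, this event has probability $\lesssim(2^jM)^{-1/2}$. Summing over $j\ge0$ shows that $d_0^2(\hat\theta_n,\theta_0)/a_n^2=O_P(x_n)$. \qed

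\section{Proof of the formula for the exponent (theorem \ref{t:folds})}

Let $\kappa'=\max_jK_j/(j+2\sigma)$. By theorem \ref{t:main}, it suffices to estimate $V(\delta)$ up to factors $\delta^{-C\epsilon}$, with $\epsilon>0$ arbitrarily small. For an affine subspace $E$, let $\xi_E$ be the orthogonal projection of $\xi$ on the direction of $E$.

\paragraph{Step 1: Integrating by parts.}
We iterate Stokes' formula along flags, as is done for polytopes in \cite{DLR}. Call $a$ an \emph{amplitude} if each of its derivatives is $O(\chi)$. Suppose that $|\xi_E|\ge1$, and put
\[
\partial=\frac{\xi_E\cdot\nabla}{2\pi i|\xi_E|^2},\qquad a'=\sum_{l=0}^{M-1}\partial^la,\qquad e_\xi(x)=e^{-2\pi i\xi\cdot x}.
\]
Then $a'$ is an amplitude, and $\partial(a'e_\xi)=(\partial^Ma-a)e_\xi$. For $p$ bounded and piecewise constant on $E$, it follows that
\begin{equation}\label{e:stokes}
\int_Ep\,a\,e_\xi=\sum_{E'}\frac{\xi_E\cdot\nu'}{2\pi i|\xi_E|^2}\int_{E'}p'a'e_\xi+O(|\xi_E|^{-M}).
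\end{equation}
The sum runs over the hyperplanes $E'$ of $E$, with normal $\nu'$, across which $p$ has a nonzero jump $p'$. If $\sigma=1$, the same identity on $\R^d$ first replaces $g_t$ by $\xi\cdot p_t/(2\pi i|\xi|^2)$.

Let $R=\delta^{-\epsilon}$, and iterate \eqref{e:stokes} until the projection of $\xi$ is shorter than $R$. For $|\xi|\ge R$ we get
\begin{equation}\label{e:flags}
|G_t(\xi)|\lesssim R^{-M}+|\xi|^{-\sigma}\sum_{\text{active flags}}1\big\{|\xi_{E_j}|<R\le|\xi_{E_{j-1}}|\big\}\prod_{i=1}^j|\xi_{E_{i-1}}|^{-1}.
\end{equation}
The constant does not depend on $t$, however degenerate the arrangement is.

\paragraph{Step 2: Upper bound.}
By \eqref{e:tail} we may ignore $|\xi|>1/\delta$. For large $M$ we may then ignore the term $R^{-M}$. Include the ball of radius $R$ in $\Omega$.

Split the term of a flag in \eqref{e:flags} into the regions $\lambda_i\le|\xi_{E_{i-1}}|<2\lambda_i$, with dyadic $\lambda_1\ge\dots\ge\lambda_j\ge1$. Put $\lambda_{j+1}=1$ and $\mu_i=\lambda_i/\lambda_{i+1}$. Such a region lies within distance $R$ of the range of
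\[
\Xi(\nu,\tau)=\sum_{i=1}^j\tau_i\lambda_i\nu_i,\qquad\tau\in(-2,2)^j ,
\]
and the energy of the term on it is $\lesssim R^d\lambda_1^{-2\sigma}\prod_i\lambda_i^{-1}=R^d\prod_i\mu_i^{-(i+2\sigma)}$. There are $(\log(1/\delta))^{O(1)}$ choices of $\mu$. So the regions with $\prod_i\mu_i^{i+2\sigma}>R^{d+1}/\delta$ carry total energy $\lesssim\delta$. We include all the other regions in $\Omega$, for all atoms at once.

To count cubes, split the bounded subanalytic set of frames $\nu=(\nu_1,\dots,\nu_j)$ of active flags into finitely many manifolds. On each, the minors of $D\Xi$ are polynomials in $\mu$ with bounded coefficients. For fixed $i$, we can write $\Xi=\mu_i\Xi'+\Xi''$, where $\Xi'$ and $\Xi''$ do not involve $\mu_i$ and $\Xi'\in\operatorname{span}(\nu_1,\dots,\nu_i)$. Initial segments of active flags are active, so $D\Xi'$ has rank at most $K_i$. Every minor therefore has degree at most $K_i$ in $\mu_i$.

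By lemma \ref{l:cubes}(b), each retained $\mu$ requires
\[
\lesssim R^d\prod_i\mu_i^{K_i}\le R^d(R^{d+1}/\delta)^{\kappa'}
\]
unit cubes. Hence $\kappa\le\kappa'$.

\paragraph{Step 3: The contribution of an active flag does not cancel.}
Take an active flag of $g_t$ ending in $E=E_j$, and a generic point $x_0\in E$ with $p^{(j)}(x_0)\ne0$. On some ball around $x_0$, the function $p_t$ is almost everywhere invariant under translations along $E$ and dilations about $x_0$. Let $\phi\ge0$ be a fixed radial bump function, positive at its center and rescaled to this ball.

Take $\xi=\lambda\zeta+\eta$, with $\zeta$ a generic normal vector of $E$ and $\eta$ a small vector parallel to $E$. Applying \eqref{e:stokes} $j$ times gives
\begin{equation}\label{e:lead}
\lambda^j|\widehat{\phi p_t}(\xi)|\longrightarrow|S(\zeta)|\,\Big|\int_E\phi\,e_\eta\Big|,\qquad
S(\zeta)=\sum p'^{(j)}(x_0)\prod_{i=1}^j\frac{\zeta\cdot\nu_i'}{2\pi|\zeta_{E'_{i-1}}|^2}.
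\end{equation}
The sum runs over the active flags $(E_i')$ ending in $E$, with one choice of normals for each, and $p'^{(j)}$ is the corresponding iterated jump.

The rational function $S$ is not identically zero. To see this, take $\zeta=\sum_i\mu^{j-i}\nu_i$ and let $\mu\to\infty$. For any flag, $|\zeta_{E'_{i-1}}|\asymp\mu^{j-l}$, where $l$ is the first index such that $\nu_l$ is not normal to $E'_{i-1}$. A dimension count gives $l\le i$, with equality only if $E'_{i-1}=E_{i-1}$. So the term of the chosen flag dominates all the others. The limit in \eqref{e:lead} is thus positive for almost every $\zeta$.

\paragraph{Step 4: Lower bound.}
Suppose that $\kappa<K_j/(j+2\sigma)$ for some $j$. For each frame $\nu$ of an active flag of length $j$, select $t$, $x_0$ and the radius of the ball subanalytically. By cell decomposition, there is a compact box of pairs $(\nu,\tau)$, in local coordinates, with two properties. The map $\zeta=\sum_i\tau_i\nu_i$ has a minor of order $K_j$ that is bounded away from zero. The center and radius are continuous, so the bumps $\phi$ form a bounded subset of $C_c^\infty$.

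Let $\delta=\lambda^{-j-2\sigma-\epsilon}$, let $\Omega$ attain $V(\delta)$, and let $\Omega'$ be its neighborhood of radius $\delta^{-\epsilon}$. For small $\epsilon$, $\Omega'$ meets $o(\lambda^{K_j})$ unit cubes. Since $\widehat{\phi g_t}=\widehat{\phi/\chi}*G_t$, the function $\phi g_t$ has energy $\lesssim\delta$ outside $\Omega'$, and so does $g_t\nabla\phi$. If $\sigma=1$, we have $\phi p_t=\nabla(\phi g_t)-g_t\nabla\phi$. In both cases,
\[
\int_{\{|\xi|\le C\lambda\}\setminus\Omega'}|\widehat{\phi p_t}|^2\lesssim\lambda^{2\sigma}\delta=o(\lambda^{-j}).
\]

On the other hand, by lemma \ref{l:cubes}(c), the triples $(\nu,\tau,\eta)$ with $\lambda\zeta+\eta\in\Omega'$ have measure $o(1)$. As $d\xi=\lambda^j\,d\tau\,d\eta$, \eqref{e:lead} and Egorov's theorem show that the average of the same integral over $\nu$ is $\gtrsim\lambda^{-j}$. This contradiction proves that $\kappa\ge\kappa'$. \qed

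\section{Proof of the rate theorem for least squares (theorem \ref{t:ls})}

(i) Let $e'=e\,1\{|e|\le4\alpha\log n\}$ and $\tilde e=e'-E[e'\mid X]$. With probability at least $1-2n^{-3}$, we have $|e_i-\tilde e_i|\lesssim n^{-2}$ for all $i$. On this event, for the responses $\theta_0(X_i)+\tilde e_i$, the empirical risk of $\hat\theta_n$ exceeds that of $\theta_0$ by at most $Ca_nn^{-2}$.

For these responses, the square loss satisfies assumptions \ref{a:sieve}--\ref{a:smooth} with $C(a_n+\log n)$ in place of $a_n$, and $d_0$ is the $L_2(P_0)$ distance. Theorem \ref{t:erm} gives the claim.

(ii) We follow the argument of \cite{YB}. Let $\epsilon_1=n^{-\gamma}$, so that $n\epsilon_1^2=\epsilon_1^{-2\kappa/(\kappa+1)}$, and let $\epsilon_2=\epsilon_1(\log n)^{-C}$. If $C$ is large, theorem \ref{t:main} gives
\[
\log N(\epsilon_2,\F_1,\|\cdot\|_2)\ge\log N(\epsilon_1,\F_1,\|\cdot\|_2)+10n\epsilon_1^2 .
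\]
So some ball of radius $\epsilon_1$ contains at least $\exp(10n\epsilon_1^2)$ members of $\F_1$ that are $\epsilon_2$-separated. The Kullback--Leibler divergences between the corresponding laws of the sample are at most $2n\epsilon_1^2$. By Fano's inequality, for large $n$ any estimator has error at least $\epsilon_2/2$ with probability at least $1/2$ under one of these laws. \qed

\end{document}
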